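# How Large Is the Learning Regret in Quantum Tomography?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacquet expressed the regret of learning a photon polarization from $T$ measurements as a divergence term plus the logarithm of a Shtarkov sum. He bounded the first term by $O(\sqrt T)$. We determine both terms up to $o(1)$, with no condition on the measurement angles.

We then let each measurement depend on the earlier results. The worst divergence term has absolute value $\frac12\log(2\pi T)+o(1)$ for the photon, and $\log\binom{T+d-1}{d-1}+o(1)$ for pure states of dimension $d$. We find it up to $O(1)$ for every other rank. For unrestricted states it is $\frac{d^2-2}{2}\log T+\frac12\log\log T+O(1)$.

**Keywords:** Learning Regret; Maximum Likelihood; Photon Polarization; Adaptive Quantum Tomography

## 1. Introduction: learning by maximum likelihood

A model fitted to a training set explains that set at least as well as the true source does. The expected gain in log-likelihood measures how much the learner overfits. For a regular model with $k$ parameters, Wilks' theorem [2] gives the value $k/2$, and Rissanen's formula [3] gives the Shtarkov sum [4].

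Quantum tomography is not regular. Outcome probabilities can vanish, and a measurement can confuse a state with its mirror image. These effects are known to disturb likelihood ratios [5] and estimators [6,7].

Jacquet [1] studied the case of an unknown polarization angle. His main theorem bounds the expected gain by $O(\sqrt T)$ under saddle point conditions. For arbitrary measurements in dimension $d$, Blume-Kohout [8] showed that the gain exceeds $z$ with probability at most $T^{d^2-1}e^{-z}$; see also [9]. For independent measurements he stated a bound free of $T$. The order of the worst gain over fixed designs was recently found for logistic regression [10]. In linear regression, adaptive designs are known to carry a logarithmic price [11,12].

Our first contribution replaces the two estimates of [1] by asymptotic equalities that cover all angles and all sources (Theorems 1 and 2). There are two corrections to the classical values. One comes from a Poisson process of rare outcomes, and the other from a single mirror angle.

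Our second contribution is the worst case over adaptive measurements, in every dimension and rank (Theorems 3 and 4). For pure states, the known bound for arbitrary entangled measurements is attained up to $o(1)$ by measuring one copy at a time. To our knowledge these results are new.

## 2. The two terms of the regret

Let $P_\theta(y^T)$ be a class of distributions of the labels $y^T=(y_1,\dots,y_T)$, containing the source $P_S$. Following [1], put

$$D_T=\sum_{y^T}P_S(y^T)\log\frac{P_S(y^T)}{\max_\theta P_\theta(y^T)},\qquad S_T=\sum_{y^T}\max_\theta P_\theta(y^T).$$

The regret $R_T=D_T+\log S_T$ is the Kullback–Leibler divergence from $P_S$ to the distribution $\max_\theta P_\theta/S_T$. Theorem 1 of [1] reads $D_T=O(\sqrt T)$.

Write $\mathbf E$ for expectation under $P_S$, and $o_P(1)$ for a term tending to zero in probability. Let $Z(\theta)=P_\theta/P_S$ and $\Lambda=\log\max_\theta Z(\theta)$. Since $\Lambda\ge0$ and $R_T\ge0$,

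$$-\log S_T\le D_T=-\mathbf E\Lambda\le0.\tag{1}$$

In particular $R_T\le\log S_T$, so the regret does not have the order $\sqrt T$ announced in [1].

## 3. The exact regret on polarized photons

A photon of polarization $\theta\in\mathbb R/\pi\mathbb Z$ is measured at angles $x_1,\dots,x_T$. The labels are binary, and

$$P_\theta(y^T)=\prod_t\cos^2(\theta-x_t+y_t\pi/2).$$

The source is $P_{\theta_Q}$. The angles and $\theta_Q$ may depend on $T$, and limits may be taken along subsequences. By a rotation we take $\theta_Q=0$. Shifting $x_t$ by $\pi/2$ only exchanges two labels, so we take $x_t\in(-\pi/4,\pi/4]$.

The variable $\tau_t=\tan(y_t\pi/2-x_t)$ equals $-\tan x_t$ with probability $\cos^2x_t$, and $\cot x_t$ otherwise. It is centered, with variance $1$ unless $x_t=0$. We have $Z(\theta)=\prod_t(\cos\theta-\tau_t\sin\theta)^2$. The same variance computation at a general $\theta$ gives

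$$\sum_{y^T}\big(\partial_\theta\sqrt{P_\theta}\big)^2=T\quad\text{for almost every }\theta.\tag{2}$$

Let $\|z\|$ be the distance from $z$ to $\pi\mathbb Z$, and let $G(z)=-\log\cos z\ge z^2/2$ for $|z|\le\pi/2$. The identity $|a|+|b|=\max(|a+b|,|a-b|)$ gives

$$\sum_{y^T}\sqrt{P_\theta P_\phi}=e^{-H(\theta,\phi)},\qquad H(\theta,\phi)=\sum_tG\big(\min(\|\theta-\phi\|,\|\theta+\phi-2x_t\|)\big).\tag{3}$$

We abbreviate $H(\theta)=H(0,\theta)$. Two objects govern the answer.

*The mirror angle.* Let $\mathcal M$ be the set of $\theta$ such that $\|\theta-2x_t\|\le\|\theta\|$ for at least $T/2$ indices. It is compact and contains $\pi/2$. Let $\theta^\dagger$ be the first point of $\mathcal M\subset[0,\pi)$ that minimizes $H$ on $\mathcal M$, and put $Z^\dagger=Z(\theta^\dagger)$.

*The nearly aligned angles.* Let $\nu_T=\frac1T\sum_t\delta_{\sqrt Tx_t}$. Every subsequence has a further subsequence on which $\nu_T$ converges vaguely to a measure $\nu$. Put $\gamma=1-\nu(\mathbb R)$. Let $\Pi$ be a Poisson process of intensity $v^2\nu(dv)$ and $\xi$ an independent standard Gaussian. With $W(z)=(1-z)^2e^{2z}$, define

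$$X=\sqrt\gamma\,\xi+\int_{v\ne0}\frac{\Pi(dv)-v^2\nu(dv)}{v},\qquad \zeta_\nu(u)=e^{-2uX-(1+\gamma)u^2}\prod_{v\in\Pi}W(u/v).$$

The integral and the product converge because $\mathbf E\sum_{v\in\Pi}v^{-2}\le1$. Finally, let

$$\Psi(\nu)=\mathbf E\log\sup_u\zeta_\nu(u).$$

We need three lemmas. The first uses the localization method of [13], and the second is a limit of experiments in the sense of [14].

**Lemma 1.** *There is an absolute constant $C$ such that, if $H\ge B\ge0$ on an arc $J$,*

$$\mathbf E\sup_JZ^{3/4}\le Ce^{-B/4},\qquad \sqrt T\,\mathbf E\int_J\sqrt Z\,d\theta\le Ce^{-B/4}.$$

**Proof.** If $H(\theta)\le b$, at least half of the minima in (3) are at most $2\sqrt{b/T}$. For each $t$, this inequality holds on a set of $\theta$ of length at most $8\sqrt{b/T}$. Hence $\{H\le b\}$ has length at most $16\sqrt{b/T}$, and $\int_0^\pi e^{-H/4}=O(T^{-1/2})$. Since $\mathbf E\sqrt Z=e^{-H}$, the second bound follows.

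By Cauchy–Schwarz and (2), $\mathbf EZ^{3/4}\le e^{-H/2}$ and $\mathbf E|\partial_\theta Z^{3/4}|\le\frac32\sqrt Te^{-H/2}$. Bound the supremum by the value at one point plus the total variation on $J$. □

Taking $B=0$ shows that $\Lambda$ is uniformly integrable over all $T$ and all angles. Put $\eta_t=\tau_t/\sqrt T$ and $X_T=\sum_t\eta_t$.

**Lemma 2.** *If $\nu_T\to\nu$, then for each $U$ the pair $(X_T,Z(\cdot/\sqrt T))$ converges in law to $(X,\zeta_\nu)$ in $\mathbb R\times C[-U,U]$. In particular, if $\nu=0$, then uniformly for $|u|\le U$,*

$$Z(u/\sqrt T)=e^{-2uX_T-2u^2}+o_P(1).\tag{4}$$

**Proof.** Let $\Pi_T=\sum_ty_t\delta_{\sqrt Tx_t}$. For real $s$ and real continuous $f$ of compact support, independence gives

$$\mathbf Ee^{isX_T+i\Pi_T(f)}=\prod_t\big(1+T^{-1}g_T(\sqrt Tx_t)\big),$$

where, with $x=v/\sqrt T$,

$$g_T(v)=T\big(\cos^2x\;e^{-is\tan x/\sqrt T}+\sin^2x\;e^{is\cot x/\sqrt T+if(v)}-1\big).$$

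Let $g(v)=v^2(e^{is/v+if(v)}-1)-isv$, extended continuously by $g(0)=0$ and $g(\pm\infty)=-s^2/2$. If $|v_T|\le\pi\sqrt T/4$ and $v_T\to v\in[-\infty,\infty]$, Taylor's formula gives $g_T(v_T)\to g(v)$. Thus $g_T-g\to0$ uniformly, and the product tends to $\exp(\int g\,d\nu-\gamma s^2/2)$. This proves that $(X_T,\Pi_T)$ converges in law to $(X,\Pi)$.

With $u'=\sqrt T\tan(u/\sqrt T)$,

$$Z(u/\sqrt T)=\cos^{2T}(u/\sqrt T)\,e^{-2u'X_T}\prod_tW(u'\eta_t).$$

The cosine factor tends to $e^{-u^2}$. Fix $K$ with $\nu\{\pm K\}=0$. The factors with $y_t=1$ and $|\sqrt Tx_t|\le K$ converge, jointly with $X_T$, to the factors of $\zeta_\nu$ with $|v|\le K$.

The other indices have $|\eta_t|\le1/K$ once $T\ge K^2$. The sum of their $\eta_t^2$ has variance at most $K^{-2}$, and its mean tends to $1-\nu[-K,K]$. Since $\log W(z)=-z^2+O(|z|^3)$, their product tends to $e^{-\gamma u^2}$, uniformly in probability, as $T\to\infty$ and then $K\to\infty$. □

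**Lemma 3.** *If $\nu_T\to0$, then*

$$\max_\theta Z=e^{X_T^2/2}\max(1,Z^\dagger)+o_P(1),\qquad \sqrt T\int_0^\pi Z\,d\theta=\sqrt{\frac\pi2}\,e^{X_T^2/2}(1+Z^\dagger)+o_P(1).$$

**Proof.** Passing to subsequences, we may assume that $H(\theta^\dagger)$ tends to infinity or stays bounded.

In the first case $Z^\dagger=o_P(1)$. Outside $\mathcal M$ we have $H(\theta)\ge T\|\theta\|^2/4$. So for large $T$, $H\ge U^2/4$ outside the window $\|\theta\|\le U/\sqrt T$. Apply Lemma 1 outside the window and (4) inside, then let $U\to\infty$.

Now let $H(\theta^\dagger)$ be bounded. We show that there is a second peak, which is a reflected copy of the first.

*Step 1: two windows.* Put $a=\|\theta^\dagger\|$. As $\theta^\dagger\in\mathcal M$, half of the angles satisfy $|x_t|\le a$, so $a\sqrt T\to\infty$. Let $\delta_t\in[-\pi/2,\pi/2]$ represent $\theta^\dagger-2x_t$ modulo $\pi$, and let $I=\{t:|\delta_t|\le a/2\}$. Boundedness of $H(\theta^\dagger)$ gives

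$$T-|I|=O(a^{-2})=o(T),\qquad \sum_{t\in I}\delta_t^2=O(1).\tag{5}$$

Summing (3) over $I$ yields

$$H(\theta)\ge\tfrac T8\min(\|\theta\|,\|\theta-\theta^\dagger\|)^2-O(1).$$

By Lemma 1, only the windows of radius $U/\sqrt T$ around $0$ and $\theta^\dagger$ contribute as $U\to\infty$.

For $t\in I$ we have $\|2(x_t-\theta^\dagger)\|\ge a/2$. So Lemma 2 applies to the source $\theta^\dagger$ with limit measure zero. For a statistic $X_T^\dagger$ that is tight under $P_{\theta^\dagger}$, it gives

$$\sup_{|u|\le U}\Big|\frac{P_{\theta^\dagger+u/\sqrt T}}{P_{\theta^\dagger}}-e^{-2uX_T^\dagger-2u^2}\Big|\to0\quad\text{in }P_{\theta^\dagger}\text{-probability}.\tag{6}$$

*Step 2: expansion of $H$.* For $s,s'=O(T^{-1/2})$ we claim that

$$H(s,\theta^\dagger+s')-H(\theta^\dagger)=(s+s')\sum_{t\in I}\tan\delta_t+\tfrac T2(s+s')^2+o(1).\tag{7}$$

For $t\in I$ the term in (3) is $G(\delta_t+s+s')$. We expand it using $G''=1+\tan^2$ and (5). For $t\notin I$, the argument of $G$ starts at most at $a$, stays away from $\pi/2$, and moves by $O(T^{-1/2})$. These terms change in total by $O(a^{-2}\cdot aT^{-1/2})=o(1)$. This proves (7).

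The points $\theta^\dagger\pm\varepsilon/\sqrt T$ eventually lie in $\mathcal M$. Minimality of $\theta^\dagger$ and (7) give $\limsup T^{-1/2}|\sum_I\tan\delta_t|\le\varepsilon/2$ for every $\varepsilon>0$. So the linear term in (7) is $o(1)$.

*Step 3: opposite scores.* Consider the probability distribution $Q=e^{H(\theta^\dagger)}\sqrt{P_0P_{\theta^\dagger}}$. By Cauchy–Schwarz, $Q(A)^2=O(P_0(A)P_{\theta^\dagger}(A))$ uniformly over events $A$. Thus (4) and (6) hold under $Q$, and $Y_T=X_T+X_T^\dagger$ is tight under $Q$. For $s=\pm T^{-1/2}$, (3) and (7) give

$$\mathbf E_Q\sqrt{\frac{P_s\,P_{\theta^\dagger+s}}{P_0\,P_{\theta^\dagger}}}\le e^{H(\theta^\dagger)-H(s,\theta^\dagger+s)}\to e^{-2}.$$

The integrand differs from $e^{\mp Y_T-2}$ by a term tending to zero in $Q$-probability. By Fatou's lemma, every limit in law $Y$ of $Y_T$ satisfies $\mathbf E\cosh Y\le1$, so $Y=0$.

Choose positive $\varepsilon_T\to0$ with $Q(|Y_T|>\varepsilon_T)\le\varepsilon_T$. On $\{Z^\dagger\ge\varepsilon_T\}$ we have $P_0\le Q/\sqrt{\varepsilon_T}$. Therefore

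$$P_0(Z^\dagger\ge\varepsilon_T,\ |Y_T|>\varepsilon_T)\to0.\tag{8}$$

*Step 4: return to the source.* Choose sets $\mathcal N_T$ with $P_{\theta^\dagger}(\mathcal N_T)\to0$ such that, outside $\mathcal N_T$, we have $P_{\theta^\dagger}>0$, the error in (6) is uniformly $o(1)$, and $e^{2U|X_T^\dagger|}\le\varepsilon_T^{-1/2}$.

The limit in law of the likelihood ratio in (6) has mean one. So Le Cam's first lemma gives $P_{\theta^\dagger+u/\sqrt T}(\mathcal N_T)\to0$ for each $u$. By (2) and Cauchy–Schwarz,

$$\mathbf E\Big[1_{\mathcal N_T}\sup_{|u|\le U}Z(\theta^\dagger+u/\sqrt T)\Big]\le P_{\theta^\dagger}(\mathcal N_T)+2\int_{-U}^UP_{\theta^\dagger+u/\sqrt T}(\mathcal N_T)^{1/2}du\to0.$$

It follows that, under the source and uniformly for $|u|\le U$,

$$Z(\theta^\dagger+u/\sqrt T)=Z^\dagger e^{2uX_T-2u^2}+o_P(1).\tag{9}$$

Indeed, both sides are $o_P(1)$ on $\mathcal N_T\cup\{Z^\dagger<\varepsilon_T\}$, and (6) and (8) apply elsewhere. Maximize and integrate (4) and (9), then let $U\to\infty$. □

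**Theorem 1.** *Let the angles and sources be arbitrary, and pass to a subsequence on which $\nu_T\to\nu$. Then*

$$D_T=\begin{cases}-\Psi(\nu)+o(1)&\text{if }\nu\ne0,\\[2pt]-\frac12-\mathbf E\log^+Z^\dagger+o(1)&\text{if }\nu=0.\end{cases}$$

*In the second case all limit points lie in $[-\frac12-\frac1e,-\frac12]$, and both endpoints occur.*

**Proof.** If $\nu\ne0$, there are $c,K>0$ such that eventually at least $cT$ angles satisfy $|x_t|\le K/\sqrt T$. For $U>2K$ this gives $H\ge c(U-2K)^2/2$ outside $\|\theta\|\le U/\sqrt T$. By Lemmas 1 and 2, $\Lambda$ converges in law to $\log\sup\zeta_\nu$. Uniform integrability gives the first formula.

If $\nu=0$, Lemma 3 shows that $\Lambda-\log^+Z^\dagger$ converges in law to $\xi^2/2$. This variable lies in $[0,\Lambda]$, so its mean tends to $\frac12$. The interval follows from $\log^+z\le z/e$ and $\mathbf EZ^\dagger\le1$.

For the endpoints, take $c\in(0,\pi/4)$ with $\cos^22c=1/e$. If all angles equal $c$, then $\theta^\dagger=2c$ and $Z^\dagger=1$. If one angle is changed to $2c$, then (3) gives $\theta^\dagger=2c+O(1/T)$, so $Z^\dagger=Z(2c)+o_P(1)$ by (9). Here $Z(2c)$ equals $e$ with probability $1/e$ and vanishes otherwise. Thus $\mathbf E\log^+Z^\dagger\to1/e$. □

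**Theorem 2.** *Uniformly over all angles,*

$$S_T=(1+o(1))\sqrt{\frac{2T}\pi}\int_0^\pi\mathbf E\,\frac{\max(1,Z^\dagger)}{1+Z^\dagger}\,d\theta_Q,$$

*where $\mathbf E$ and $Z^\dagger$ refer to the source $\theta_Q$.*

**Proof.** Let $V(y^T)=\max_\theta P_\theta\big/\big(\sqrt T\int_0^\pi P_\theta\,d\theta\big)$. Then $S_T=\sqrt T\int_0^\pi\mathbf EV\,d\theta_Q$ exactly.

The periodic function $f(\theta)=\sqrt{P_\theta(y^T)}$ satisfies $\max f^2\le\frac1\pi\int f^2+\int|ff'|$. Hence $V^2\le2+2\int f'^2/(T\int f^2)$. By (2), $\int_0^\pi\mathbf EV^2\,d\theta_Q\le4\pi$.

The proportion of angles within $T^{-1/4}$ of $\theta_Q$ modulo $\pi/2$ has integral $O(T^{-1/4})$ in $\theta_Q$. So every subsequence has a further one along which $\nu_T\to0$ for almost every source. For these sources Lemma 3 gives

$$V=\sqrt{2/\pi}\,\frac{\max(1,Z^\dagger)}{1+Z^\dagger}+o_P(1).$$

The second moment bound allows us to integrate. The fraction lies in $[\frac12,1]$, so the error is also relatively small. □

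**Remark.** The theorems determine $R_T$ up to $o(1)$. They place $S_T$ asymptotically between $\sqrt{\pi T/2}$ and $\sqrt{2\pi T}$, which corrects the constant computed in [1].

If $\limsup|\frac1T\sum_te^{4ix_t}|<1$, then (5) is impossible and the mirror disappears. In that case

$$R_T=\tfrac12\log(2\pi T)-\Psi(\nu)+o(1).$$

Direct maximization gives $\Psi(\alpha\delta_0)=(1-\alpha)/(2-\alpha)$. Take the ten angles $2\pi j/10$ of [1], used equally often, and a fixed source. The subtracted constant is then $4/9$ if $\theta_Q\in\frac\pi{10}\mathbb Z$, and the classical $1/2$ otherwise.

## 4. Incremental learning with adaptive measurements

A *rule* chooses each measurement as a function of the earlier labels. For the photon it chooses an angle.

More generally, let $\mathcal L_r$ be the class of density matrices on $\mathbb C^d$ of rank at most $r$, with $d\ge2$. Its dimension is $k_r=2rd-r^2-1$. At each step a rule chooses finitely many positive semidefinite matrices $E_y$ summing to $I$, and $P_\rho(y^T)=\prod_t\operatorname{tr}(E_{y_t}\rho)$.

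For a fixed source $\rho_S$ in the class, let $\Gamma_T$ be the supremum of $|D_T|$ over all rules. Constants may depend on $d$ and $\rho_S$. Matrix distances are Hilbert–Schmidt.

Parts (a) and (b) of the next lemma are known from covariant estimation [15]. The case $s=1$, $r=d$ of (c) has the exponent found in [16].

**Lemma 4.** *For every rule:*

*(a) for the photon, $S_T\le2^{-T}\big(\sum_j\binom Tj^{1/2}\big)^2=(1+o(1))\sqrt{2\pi T}$;*

*(b) for $\mathcal L_1$, $S_T\le\binom{T+d-1}{d-1}$;*

*(c) for any state $\rho_S$ and $\frac1{2T}\le s\le1$, the class $(1-s)\rho_S+s\mathcal L_r$ has $S_T\le C(sT)^{k_r/2}$.*

**Proof.** The operators $F_{y^T}=E_{y_1}\otimes\dots\otimes E_{y_T}$ sum to $I$. For pure $\rho$, the operator $\rho^{\otimes T}$ is dominated by the projector onto the symmetric subspace. Taking the trace gives (b).

Suppose a class consists of unit vectors $w(\theta)$, with a finite Fourier expansion $w(\theta)^{\otimes T}=\sum_nv_ne^{in\cdot\theta}$. Then $\sqrt{P_\theta(y^T)}\le\sum_n|F_{y^T}^{1/2}v_n|$, so Minkowski's inequality gives

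$$\sqrt{S_T}\le\sum_n|v_n|.\tag{10}$$

For $w=(\cos\theta,\sin\theta)$ we have $|v_{2j-T}|^2=2^{-T}\binom Tj$. Stirling's formula gives (a).

For (c), write $\sigma\in\mathcal L_r$ as $AA^*$, with $A$ a $d\times r$ lower triangular matrix with real diagonal. These $A$ fill a real unit sphere of dimension $k=k_r$, which we parametrize by spherical angles $\theta$. Put $w=(\sqrt{1-s},\sqrt sA)$. The nonnegative quadratic forms

$$(w_0,A)\mapsto w_0^2\operatorname{tr}(E_y\rho_S)+\operatorname{tr}(E_yAA^*)$$

sum to the squared norm. They define a measurement on $w$ with the required probabilities, so (10) applies.

By Parseval's identity, $|v_n|^2$ is a probability distribution on $\mathbb Z^k$. Its $i$-th marginal has characteristic function equal to the average over $\theta$ of

$$\langle w(\theta),w(\theta+ze_i)\rangle^T=(1-sb+sb\cos z)^T,\qquad b=\prod_{j<i}\sin^2\theta_j.$$

This marginal is therefore a mixture of lazy random walks, and $\sum_n|v_n|^2e^{\lambda|n_i|}\le2e^{sT(\cosh\lambda-1)}$. Take $\lambda=k/\sqrt{sT}$. Hölder's inequality gives $\sum_n|v_n|^2e^{|n|_1/\sqrt{sT}}\le C$. Cauchy–Schwarz in (10) now gives $S_T\le C(1+2\sqrt{sT})^k$. □

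For lower bounds we put a prior on the class, with posterior mean $\bar\rho_t$ after $t$ labels. Call a rule *blind* if at each step

$$\operatorname{tr}(E_y\bar\rho_{t-1})=\operatorname{tr}(E_y\rho_S)\quad\text{for all }y.$$

By induction on $t$, the source distribution $P_S$ then equals the prior mixture of the $P_\rho$. This device is in the spirit of the regression examples [11,12] and of defensive forecasting [17]. We define the Hellinger distance by $h^2(p,q)=1-\sum\sqrt{pq}$.

**Lemma 5.** *Suppose that $P_S=\int Q_\sigma\,\mu(d\sigma)$ as laws of the label sequence. Let $h_t(\sigma)$ be the Hellinger distance between the laws of $y_t$ given the past, under $Q_\sigma$ and under $P_S$. Assume that $\mu\{h_t\le\varepsilon\}\le C_0\varepsilon^k$ for all $t$, all pasts and all $\varepsilon>0$. Then $M=\sup_\sigma Q_\sigma(y^T)/P_S(y^T)$ satisfies*

$$\mathbf EM^{-1/2}\le CT^{-k/4}.$$

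**Proof.** Let $f_t(\sigma)=Q_\sigma(y^t)/P_S(y^t)$, so that $\int f_t\,d\mu=1$. Put $\Phi_t=\int\sqrt{f_t}\,d\mu$. Then

$$\mathbf E[\Phi_{t+1}\mid y^t]=\Phi_t-\int\sqrt{f_t}\,h_{t+1}^2\,d\mu.$$

Choose $\varepsilon$ with $C_0\varepsilon^k=\Phi_t^2/4$. By Cauchy–Schwarz, the set $\{h_{t+1}\le\varepsilon\}$ contributes at most half of $\Phi_t$. So the last integral is at least $\varepsilon^2\Phi_t/2=c\,\Phi_t^{1+4/k}$.

By Jensen's inequality, $\phi_t=\mathbf E\Phi_t$ satisfies $\phi_{t+1}\le\phi_t(1-c\phi_t^{4/k})$. Hence $\phi_{t+1}^{-4/k}\ge\phi_t^{-4/k}+4c/k$, and $\phi_T\le CT^{-k/4}$. Finally, $1=\int f_T\,d\mu\le\sqrt M\,\Phi_T$. □

**Theorem 3.** *For every source in $\mathcal L_r$,*

$$\Gamma_T=\begin{cases}\dfrac{2rd-r^2-1}2\log T+O(1)&\text{if }r<d,\\[8pt]\dfrac{d^2-2}2\log T+\dfrac12\log\log T+O(1)&\text{if }r=d.\end{cases}$$

**Proof.** *The case $r<d$.* The upper bound is (1) together with Lemma 4(c) for $s=1$.

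For the lower bound, choose a traceless Hermitian $N$ of norm one such that $\bar\rho_{t-1}$ lies on the line $\ell_t=\rho_S+\mathbb RN$. Complete $N$ by $B_1,\dots,B_{d^2-2}$ to an orthonormal basis of the traceless Hermitian matrices. Use the measurement

$$\mathcal E(N)=\Big\{\frac{I\pm B_i/2}{2(d^2-2)}\Big\}.$$

This rule is blind. Its one-step likelihood ratios lie in $[\frac13,3]$. Since $h^2(p,q)\ge\frac18\sum(p-q)^2$, it satisfies

$$h_t(\sigma)\ge c\operatorname{dist}(\sigma,\ell_t).\tag{11}$$

Take $\sigma_0$ of rank exactly $r$ whose kernel contains a vector $z$ with $z^*\rho_Sz>0$. The function $z^*\sigma z$ is minimal at $\sigma_0$, so it vanishes on the tangent space of the rank $r$ states there. Thus $\sigma_0-\rho_S$ is not a tangent vector.

The map sending $\sigma$ to the line through $\rho_S$ and $\sigma$ is therefore an immersion at $\sigma_0$. It is bi-Lipschitz on a small coordinate ball, and we let $\mu$ be uniform on that ball. Two points of the ball within $\varepsilon$ of one line through $\rho_S$ are within $O(\varepsilon)$ of each other. Hence

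$$\mu\{\sigma:\operatorname{dist}(\sigma,\ell_t)\le\varepsilon\}\le C\varepsilon^{k_r}.\tag{12}$$

Lemma 5 with $Q_\sigma=P_\sigma$ and Jensen's inequality give $\mathbf E\Lambda\ge\mathbf E\log M\ge\frac{k_r}2\log T-C$.

*The case $r=d$, lower bound.* Put $k=k_{d-1}=d^2-2$. Every state can be written $\rho(s,\sigma)=(1-s)\rho_S+s\sigma$, with $s\in[0,1]$ and $\sigma\in\mathcal L_{d-1}$. For fixed $\sigma$,

$$g(s)=\log Z(\rho(s,\sigma))=\sum_t\log(1+su_t),\qquad u_t\ge-1,$$

is concave, and $g(0)=0$.

As prior, draw $\sigma$ from the measure $\mu$ built above for rank $d-1$, and $s$ uniformly from $[\frac12,1]$. Use the rule $\mathcal E(N)$, and let $Q_\sigma=2\int_{1/2}^1P_{\rho(s,\sigma)}\,ds$. Each conditional law of $Q_\sigma$ is that of a state $\rho(\bar s,\sigma)$ with $\bar s\ge\frac12$. So (11) and (12) hold, and Lemma 5 applies.

Let $g$ attain its maximum $g^*$ on $[0,1]$ at $\hat s$, and suppose $g^*\ge1$. Put $q=\sum u_t^2$ and $b=g'(\hat s)\ge0$. Then $b=0$ unless $\hat s=1$, and $q/9\le-g''\le9q$. Taylor's formula gives

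$$g^*\le b+\tfrac92q,\qquad g(s)\le g^*-b|s-\hat s|-\tfrac q{18}(s-\hat s)^2.$$

Thus $b\ge g^*/2$ or $q\ge g^*/9$. In both cases $\int_0^1e^g\le Ce^{g^*}/\sqrt{1+g^*}$, and this is also true when $g^*<1$.

The right side increases with $g^*$, so $M\le Ce^\Lambda/\sqrt{1+\Lambda}$. As also $1\le M\le e^\Lambda$,

$$\Lambda\ge\log M+\tfrac12\log(1+\log M)-C.$$

By Lemma 5, $\mathbf E\log M\ge\frac k2\log T-C$, and $M\ge T^{k/4}$ with probability $1-O(T^{-k/8})$. The lower bound follows.

*The case $r=d$, upper bound.* Consider any rule. Let $\rho(\hat s,\hat\sigma)$ maximize the likelihood, and let $g$ correspond to $\hat\sigma$. If $\hat s\le1/T$, then

$$e^\Lambda\le M_0:=\prod_t\Big(1+\frac{\operatorname{tr}E_{y_t}}{T\operatorname{tr}(E_{y_t}\rho_S)}\Big),\qquad\text{and}\quad \mathbf EM_0\le e^d.$$

For larger $\hat s$ we use a grid. Take $T$ large, $n=\sqrt{\log T}$ and $s_j=\cosh^{-2}(j/n)$. There is $j\ge0$ with $\frac1{2T}\le s_{j+1}<\hat s\le s_j$. Write $s_{j+1}=(1-\varepsilon)\hat s$. We claim that

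$$g(s_{j+1})\ge(1-16/n^2)\Lambda.\tag{13}$$

If $j=0$, then $\varepsilon\le n^{-2}$, and concavity gives (13).

If $j\ge1$, then $g'(\hat s)=0$. So the numbers $v_t=\hat su_t/(1+\hat su_t)$ sum to zero, and $0<1-v_t\le1/(1-\hat s)$. Let

$$\varphi(v)=-v-\log(1-v)=v^2\int_0^1\frac{z\,dz}{1-zv}.$$

Then $\Lambda=\sum\varphi(v_t)$ and $\Lambda-g(s_{j+1})=\sum\varphi(\varepsilon v_t)$. The integral form gives $\varphi(\varepsilon v_t)\le\varepsilon^2\varphi(v_t)/(1-\hat s)$. Moreover,

$$\varepsilon\le\log\frac{s_j}{s_{j+1}}\le\frac4n\tanh\frac jn,\qquad 1-\hat s\ge\tanh^2\frac jn.$$

This proves (13). In all cases, therefore,

$$(1-16/n^2)\Lambda\le\log\Big(M_0+\sum_{j:\,s_j\ge1/(2T)}\max_\sigma Z(\rho(s_j,\sigma))\Big).$$

By Jensen's inequality, Lemma 4(c) and $\sum_js_j^{k/2}=O(n)$, the right side has mean at most $\log(CnT^{k/2})$. Since $n^2=\log T$, the upper bound follows. □

For pure states we can also find the constant term.

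**Theorem 4.** *For every source in the class,*

$$\Gamma_T=\tfrac12\log(2\pi T)+o(1)\ \text{ for the photon},\qquad \Gamma_T=\log\binom{T+d-1}{d-1}+o(1)\ \text{ for }\mathcal L_1.$$

*Rules that attain these values have $R_T\to0$.*

**Proof.** The upper bounds and the last sentence follow from (1) and Lemma 4. For the lower bounds we construct blind rules, then evaluate the mixture by Laplace's method.

*The rule for the photon.* Take $\mu$ uniform. The probability of label $0$ under $\bar\rho_{t-1}$, minus that under $\rho_S$, changes sign when $x$ is shifted by $\pi/2$. Choose $x_t$ at a zero of this difference. The rule is blind, and by (3) Lemma 5 applies with $k=1$. Inequality (11) also holds, where $\ell_t$ is the line of real symmetric matrices of trace one that $x_t$ does not distinguish from $\rho_S$.

*The rule for $\mathcal L_1$.* Let $\psi_S$ be the source vector. For any other pure state $\psi$, adjust phases and choose an orthonormal basis with $e_0=\psi$ and $\psi_S=\cos\beta\,e_0+\sin\beta\,e_1$, where $0<\beta\le\pi/2$. Put

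$$b_1=\cos\tfrac\beta2\,e_0+\sin\tfrac\beta2\,e_1,\qquad b_2=-\sin\tfrac\beta2\,e_0+\cos\tfrac\beta2\,e_1,\qquad b_{3,4}=\frac{e_0\pm ie_1}{\sqrt2}.$$

Consider the $4^{d-1}$ vectors

$$a=(2\cdot4^{d-2})^{-1/2}\Big(b_j+\frac1{\sqrt2}\sum_{l=2}^{d-1}\omega_le_l\Big),\qquad \omega_l\in\{\pm1,\pm i\}.$$

They satisfy $\sum aa^*=I$ and $|a^*\psi|=|a^*\psi_S|$, and $a^*\psi$ is real and nonzero. Also $\sum(a^*v)^2=0$ for $v\perp\psi$. In the chart $v\mapsto(\psi+v)/|\psi+v|$, the Fisher information of $\{aa^*\}$ at $\psi$ is therefore $4\sum(\operatorname{Re}a^*v)^2=2|v|^2$.

Fix a small $\varepsilon>0$, and let $\mu$ be the Haar measure conditioned on $\beta\ge\varepsilon$. Pure states lie on a Euclidean sphere, so a line contains at most two of them. The map from states to lines in the proof of Theorem 3 is thus an injective immersion away from $\rho_S$. By compactness, (12) holds with exponent $k=2d-2$.

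At step $t$, let $\psi$ be a point of the support of $\mu$ closest to $\bar\rho_{t-1}$. With $N$ as before and a small $\lambda>0$, set

$$F_a=(1-\lambda)\big(aa^*-(a^*Na)N\big)+\lambda4^{1-d}I.$$

Then $\sum F_a=I$ and $\operatorname{tr}(F_aN)=0$. If all $F_a$ are positive semidefinite, measure $\{(1-\lambda)F_a\}\cup\lambda\mathcal E(N)$. Otherwise measure $\mathcal E(N)$. This rule is blind and satisfies (11), so Lemma 5 applies.

*The posterior concentrates.* In either case, draw $\sigma$ from $\mu$ and then the labels from $P_\sigma$. By blindness the labels have law $P_S$, so we may compute $\mathbf E\Lambda$ in this joint model. The chain rule for divergence gives

$$2\sum_{t\le T}\mathbf Eh_t(\sigma)^2\le\mathbf E\log Z(\sigma)\le\mathbf E\Lambda=O(\log T).$$

By (11), $\operatorname{dist}(\sigma,\ell_t)\to0$ almost surely along a deterministic subsequence. The labels thus determine the line through $\rho_S$ and $\sigma$, and hence $\sigma$ itself. By martingale convergence, the posterior $Z\,d\mu$ converges weakly to the point mass at $\sigma$, almost surely. In particular $\bar\rho_t\to\sigma$.

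For the photon with $\sigma$ of angle $\theta$, blindness now gives $\sin(\theta+\theta_Q-2x_t)\to0$. Hence $|\sin2(\theta-x_t)|\to|\sin(\theta-\theta_Q)|>0$. Eventually the outcome probabilities at $\sigma$ are bounded below, and the Fisher information is $J=4$.

For $\mathcal L_1$ we have $\psi\psi^*\to\sigma$ and $a^*Na\to0$. So the $F_a$ are eventually uniformly positive definite. The numbers $|a^*\psi|$ are bounded below in terms of $\varepsilon$ and $d$. We can therefore fix $\lambda$ so small that the Fisher information at $\sigma$ is eventually at least $J|v|^2$, with $J=2-\varepsilon$.

*Laplace's method.* Condition on $\sigma$ and use the chart centered there. The Hessian at $\sigma$ of each term of $-\log P_\rho$ has the Fisher information as its conditional mean. Apply the martingale strong law to the steps whose outcome probabilities exceed a small constant. These steps are predictable, and only finitely many steps are left out.

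The third derivatives of $-\log P_\rho$ are $O(T)$ near $\sigma$. So for any $0<J'<J$, there is almost surely a closed ball $\mathcal B$ around $\sigma$ on which the Hessian is at least $J'T$ times the identity for all large $T$. Strong convexity about the minimizer in $\mathcal B$ gives

$$1-o(1)=\int_{\mathcal B}Z\,d\mu\le e^\Lambda\,m\,\Big(\frac{2\pi}{J'T}\Big)^{k/2},$$

where $m$ bounds the density of $\mu$ in the chart.

By Lemma 5, $(\frac k2\log T-\Lambda)^+$ is uniformly integrable. Fatou's lemma, followed by $J'\to J$, yields

$$\liminf_{T\to\infty}\Big(\mathbf E\Lambda-\frac k2\log\frac{JT}{2\pi}\Big)\ge-\log m.$$

For the photon $m=1/\pi$, which gives $\frac12\log(2\pi T)$. For $\mathcal L_1$ we can take $m=(d-1)!\,\pi^{1-d}/(1-\sin^{2d-2}\varepsilon)$. Letting $\varepsilon\to0$ gives $\log(T^{d-1}/(d-1)!)$, as required. □

**Remark.** By Lemma 5, the blind rules have $\Lambda\ge\frac k2\log T-z$ with probability at least $1-Ce^{-z/2}$. So the likelihood ratio confidence regions of [8] admit no threshold independent of $T$ that is valid for all adaptive rules and all sources.

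## 5. Conclusion

For angles fixed in advance, the regret of learning a polarization is always $\frac12\log T+O(1)$, and we have identified its constant term. The divergence term, bounded by $O(\sqrt T)$ in [1], stays bounded and is given by Theorem 1.

Adaptive measurements can make this term logarithmic. We have found its worst value up to $o(1)$ for pure states and up to $O(1)$ for all ranks. The constant term for ranks $r\ge2$ and the supremum of $\Psi$ remain open.
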